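# The Least Height Needed to Recover a Multirotor from a Fast Tumble

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine the least height $H$ that a multirotor must lose to recover from a tumble of large angular momentum $\Omega$. The vehicle is a drag-free rigid body with any nonspherical inertia, a fixed thrust axis, and a bounded convex set of thrust–torque inputs like that of a balanced quadrotor. It starts with zero vertical speed. Every initial attitude and spin direction determines two thresholds for the thrust-to-weight ratio. Above the upper one, $\Omega^2H$ converges to an explicit constant. Below the lower one, $H/\Omega^2$ converges to a positive constant, which we characterize variationally. The thresholds can differ only for resonant tumbles and for tumbles on the separatrix; strictly between them, $H$ has order $1$ and $(\log\Omega/\Omega)^2$, respectively. The main tool is a reduced model that describes exactly the limits of controlled fast tumbles. It also gives the leading term of the least time-plus-effort cost of attitude recovery. The model differs from the classically averaged one because a controller can lock the body into a resonance. For every triaxial body and suitable thrust-to-weight ratios, classical averaging overestimates the height by arbitrarily large factors on open sets of tumbles.

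## I. Introduction

Many controllers can right a tumbling vehicle. They include hybrid quaternion laws [2], staged recovery procedures for thrown quadrotors [3], and learned policies [4], [5]. Gonçalves, Bena, and Pérez-Arancibia [1] recently proposed axis–angle laws whose direction of rotation is selected using the angular velocity. They tested these laws by throwing a spinning quadrotor into the air, and they compared stabilization times and control efforts with those of two other laws. Such comparisons rank controllers. They leave open what the vehicle itself can do and, in particular, how far it must fall.

A simple estimate suggests an answer. Bounded torque needs a time of order $\Omega$ to remove an angular momentum $\Omega$, and a free fall of that duration covers a distance of order $\Omega^2$. However, a tumbling vehicle can apply thrust whenever its thrust axis points upward. It can also use torque to change the tumble into one that points upward more often.

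In this paper, we solve the resulting optimal control problem for large $\Omega$, under Assumptions (A1) and (A2) below. Let $F$ be the largest thrust per unit mass and $g$ the gravitational acceleration. Let $\ell$ be the time average, along the torque-free tumble, of the positive part of the vertical component of the thrust axis. Let $\ell^*\ge\ell$ be the largest such average in the connected family of tumbles with the same energy and inertial angular momentum. Theorem 2 gives the following laws.

| Condition | Least height loss |
|---|---|
| $g<F\ell$ | $(c_1+o(1))\,\Omega^{-2}$, with $c_1\ge0$ |
| $F\ell<g<F\ell^*$, separatrix tumble | $\asymp(\log\Omega/\Omega)^2$ |
| $F\ell<g<F\ell^*$, resonant tumble | $\asymp1$ |
| $F\ell^*<g$ | $(c_2+o(1))\,\Omega^{2}$, with $c_2>0$ |

Only the equalities $g=F\ell$ and $g=F\ell^*$ are left out.

The main step is Theorem 1, which identifies all limits of controlled fast tumbles. Several of its ingredients have precedents. Support of a spinning multicopter by its mean thrust is the idea behind relaxed hover [6]. Optimal removal of angular momentum was solved for norm-bounded torque in [7] and studied by averaging in [8]. Averaged control systems are well understood for one fast angle [9], and when the long-time averages of the fast motion do not depend on its initial state [10]. Without the latter property, invariant measures give an outer bound [11].

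A tumbling body has two fast angles, a dense set of resonances, and, if triaxial, a separatrix. The pendulum description of a resonance is classical [12], and capture into resonance was proposed as a control method in [13]. We prove that the averages of a controlled pendulum are exactly what must be added at each resonance, and we carry the result through the singular motions. To our knowledge, this exact model and the height laws are new.

***Notation—***

1. $[v]_\times$ is the cross-product matrix of $v$, $i_3$ is the upward unit vector, and $x^+=\max(x,0)$.
2. $c$ and $C$ are positive constants that do not depend on $\Omega$. We write $x\asymp y$ if $cy\le x\le Cy$ for large $\Omega$, and $o(1)$ refers to $\Omega\to\infty$.
3. A dot is a derivative in time $t$. On a trajectory, a prime is a derivative in the *slow time* $s=t/\Omega$. All quantities are nondimensional.

## II. Background

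### A. Vehicle Dynamics and the Recovery Problem

Let $R\in SO(3)$ be the attitude, $M$ the body-frame angular momentum, $J$ the inertia matrix, $b$ the body-fixed unit thrust axis, and $z$ the height. The dynamics are

$$\dot R=R[J^{-1}M]_\times,\qquad \dot M=M\times J^{-1}M+\tau,\qquad \ddot z=f\gamma-g,\qquad \gamma=i_3^TRb. \tag{1}$$

We assume throughout the following.

**(A1)** $J$ is symmetric, positive definite, and not a multiple of the identity.

**(A2)** The input $u=(f,\tau)$ is measurable, with values in a compact convex set $U\subset[0,F]\times\mathbb R^3$. This set contains $(0,0)$ and $(F,0)$, it has $(F/2,0)$ in its interior, and $F>g>0$.

Assumption (A2) holds for a balanced quadrotor that can lift more than its weight and whose rotor thrusts range from zero to a common maximum. Thrust and torque may thus compete for the same actuators. Fix $\tau_0>0$ such that $(F/2,\tau)\in U$ for $|\tau|\le\tau_0$. Whenever we specify only a torque, we take $f=F/2$.

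Fix $y_0=(R_0,m_0)$ with $|m_0|=1$, and start (1) from $R=R_0$, $M=\Omega m_0$, $z=\dot z=0$. A *recovery* reaches, in finite time, $M=0$, $\dot z=0$, and a prescribed attitude $R_{\rm d}$ with $R_{\rm d}b=i_3$. Horizontal motion is unconstrained. The least height loss is

$$H(\Omega)=\inf_{\text{recoveries}}\ \max_t\,(-z(t)).$$

One recovery is always available. Brake with $\tau=-\tau_0M/|M|$, rotate slowly to $R_{\rm d}$, and cancel $\dot z$ with $f\in\{0,F\}$. We call this the *direct recovery*. Its first two stages last at most $|M|/\tau_0+C$. Hence $H\le C(1+\Omega)^2$. Moreover, it loses no height if it starts with $\dot z\ge C(1+|M|)$ for a suitable $C$.

With $m=M/\Omega$ and $y=(R,m)$, the rotational dynamics become

$$\dot y=\Omega X(y)+\Omega^{-1}(0,\tau),\qquad X(y)=\big(R[J^{-1}m]_\times,\ m\times J^{-1}m\big). \tag{2}$$

We denote the flow of $X$, the *free flow*, by $\Phi_t$.

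### B. Free Tumbles

The free flow conserves $h=Rm$ and the function

$$\kappa(m)=\begin{cases}m^TJ^{-1}m/|m|^2,&J\text{ triaxial},\\ e^Tm/|m|,&J\text{ axisymmetric with unit axis }e.\end{cases}$$

On the unit sphere, $\kappa$ is a Morse function. Therefore

$$|\nabla\kappa|\ge c\,\operatorname{dist}(\kappa,\text{critical values})^{1/2}\qquad(|m|=1). \tag{3}$$

A *polhode* is a connected component of a level set of $\kappa$ on the unit sphere. The polhodes form a graph $\mathcal G$, which is a segment in the axisymmetric case and a star with four edges in the triaxial case. For $h\neq0$ and $\xi\in\mathcal G$, the *leaf* $K=(h,\xi)$ is the set of states with $Rm=h$ and $m/|m|\in\xi$. There are three kinds of leaves.

- If $\xi$ is an endpoint of $\mathcal G$, the leaf is one periodic orbit, a stable principal-axis spin.
- If $\xi$ is the center of the star, the leaf is a *separatrix*. Each of its orbits converges to one of the two intermediate-axis spins.
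- Otherwise, the leaf is a two-dimensional torus.

We call the endpoints and the center *nodes*. The next lemma records the classical twist property of the tori.

**Lemma 1.** Near a torus leaf there are smooth coordinates $(h,\kappa,\theta)$, with $\theta\in(\mathbb R/2\pi\mathbb Z)^2$, in which the free flow is $\dot\theta=|h|\nu(\kappa)$ and $\det(\nu,d\nu/d\kappa)\ne0$.

*Proof.* By rotation and scaling, it suffices to treat one unit vector $h$. Let $a_1,a_2,a_3$ be the eigenvalues of $J^{-1}$. If $a_1=a_2$, the free motion is

$$R(t)=\exp(ta_1[h]_\times)\,R(0)\,\exp\big(t(a_3-a_1)\kappa[e]_\times\big).$$

Thus $\nu=((a_3-a_1)\kappa,a_1)$, and the claim follows.

In the triaxial case, let $P(\kappa)$ be the period of the polhode. In one period, the body turns about $h$ through an angle $\Delta(\kappa)$. Choose a base point on each torus, smoothly in $\kappa$. Assign the coordinates $\theta$ to the point obtained from it by flowing for time $P\theta_1/2\pi$ and rotating about $h$ through $\theta_2-\Delta\theta_1/2\pi$. Then $\nu=(2\pi,\Delta)/P$, so we must show that $d\Delta/d\kappa\ne0$.

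Montgomery's formula [14] states that $\Delta=\kappa P-A$ modulo $2\pi$, where $A$ is the signed solid angle enclosed by the polhode. This angle is the action for the reduced Hamiltonian $\kappa/2$, so $dA/d\kappa=P/2$. Hence

$$\frac{d\Delta}{d\kappa}=\frac P2+\kappa\frac{dP}{d\kappa}=\sqrt\kappa\,\frac{d}{d\kappa}\big(\sqrt\kappa\,P\big).$$

Label the axes so that $a_2$ is the middle eigenvalue and the polhode encircles axis 3. The period formula [15, §37] can be written as

$$\sqrt\kappa\,P=4\int_0^{\pi/2}\Big[\big(\tfrac{a_1}{\kappa}-1\big)(a_2-a_3)\cos^2\phi+\big(\tfrac{a_2}{\kappa}-1\big)(a_1-a_3)\sin^2\phi\Big]^{-1/2}d\phi.$$

Since $a_2-a_3$ and $a_1-a_3$ have the same sign, the $\kappa$-derivative of the bracket is nonzero and has the same sign for all $\phi$. $\square$

A torus is *resonant* if the components of $\nu$ are rationally dependent. By Lemma 1, the resonant polhodes are countable and dense. Near a resonant torus $K$, an integer change of angles gives coordinates $(\psi,\chi)$ with frequencies $|h|(\nu_1,\nu_2)$, where $\nu_1=0$, $d\nu_1/d\kappa\ne0$, and $\nu_2>0$ on $K$. The *phase* $\psi$ labels the periodic orbits that fill $K$. With $\sigma=\Omega|h|\nu_1(\kappa)$, system (2) gives

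$$\dot\psi=\sigma+O(\Omega^{-1}),\qquad \dot\sigma=\nabla_m\big(|m|\nu_1(\kappa)\big)^T\tau,\qquad \dot\chi=\Omega|h|\nu_2(\kappa)+O(\Omega^{-1}). \tag{4}$$

On $K$, we have $\dot\sigma=k\nabla\kappa^T\tau$, where $k=|h|\,d\nu_1/d\kappa\ne0$. In particular, near $K$ the torque can give $\dot\sigma$ any value in a fixed interval $[-c,c]$.

For the separatrix, use right-handed principal coordinates with $a_1>a_2>a_3$, and set $p_\pm=\sqrt{a_1-a_2}\,m_1\mp\sqrt{a_2-a_3}\,m_3$. Then

$$\dot p_\pm=\pm\Omega\alpha m_2p_\pm+\Omega^{-1}\tau_\pm,\qquad p_+p_-=(\kappa-a_2)|m|^2. \tag{5}$$

Here $\alpha=\sqrt{(a_1-a_2)(a_2-a_3)}$, and $\tau_\pm$ are independent linear functions of $\tau$. The four edges of $\mathcal G$ correspond to the four open quadrants of the $(p_+,p_-)$ plane.

A nonresonant torus or stable spin $K$ carries exactly one $\Phi$-invariant probability measure, $\mu_K$. On a resonant torus, the invariant probability measures are the mixtures of the uniform measures $\mu_\psi$ on its periodic orbits. On a separatrix, they are the mixtures of the uniform measures $\mu_\pm$ on the two intermediate-axis spins. None of these measures has atoms.

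## III. An Exact Reduced Model of Fast Tumbles

### A. Definition of the Model

Let $G(y,u)\in\mathbb R^n$ be a locally Lipschitz output, such as the vertical acceleration or a running cost, and put $q=\Omega^{-1}\int_0^tG\,dt$. The vector $w=(h,\kappa,q)$ satisfies

$$w'=V(y,u):=\big(R\tau,\ \nabla\kappa^T\tau,\ G(y,u)\big).$$

For an invariant probability measure $\mu$ on a leaf, define

$$\mathcal A(\mu)=\Big\{\int V(y,u(y))\,d\mu\ :\ u\text{ is a Borel map into }U\Big\}.$$

Because $\mu$ has no atoms, this set is compact and convex and equals $\int\operatorname{conv}V(y,U)\,d\mu$ [16]. Because $U$ is convex, Lipschitz maps $u$ yield a dense subset.

On a resonant torus, consider the controlled pendulum

$$\ddot\psi=k\,v_\kappa(t),\qquad v(t)\in\mathcal A(\mu_{\psi(t)}), \tag{6}$$

where $v_\kappa$ is the $\kappa$-component of $v$. A *loop* is a solution on an interval $[0,T]$ with $\psi=0$ modulo $2\pi$ and $\dot\psi=0$ at both ends. Its *mean* is $T^{-1}\int_0^Tv\,dt$. We assign to each leaf the velocity set

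$$\mathcal V(K)=\begin{cases}\mathcal A(\mu_K),&\text{nonresonant torus or stable spin},\\ \operatorname{conv}\big(\mathcal A(\mu_+)\cup\mathcal A(\mu_-)\big),&\text{separatrix},\\ \text{closure of the set of means of loops},&\text{resonant torus}.\end{cases}$$

A *reduced path* is a continuous path $(K(s),q(s))$ for which $w$ is locally Lipschitz and

$$w'(s)\in\mathcal V(K(s))\quad\text{for almost every }s. \tag{7}$$

A Lipschitz function has zero derivative almost everywhere on the preimage of a countable set. Thus, along any path with locally Lipschitz $\kappa$,

$$\text{for almost every }s,\text{ either }\kappa'(s)=0\text{ or }K(s)\text{ is a nonresonant torus.} \tag{8}$$

The pendulum therefore matters only when a path dwells on a resonance.

Let $\varpi(\xi)$ be the mean of $|\nabla\kappa|$ over $\theta$ on a torus with polhode $\xi$ and $|h|=1$. Give $\mathcal G$ the length element $|d\kappa|/\varpi$. By (3), its total length is finite. Define

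$$d(K_1,K_2)=|h_1-h_2|+d_{\mathcal G}(\xi_1,\xi_2).$$

By (7) and (8), a reduced path satisfies $|\kappa'|\le C\varpi/|h|$ almost everywhere inside the edges. The path is continuous and there are finitely many nodes. Consequently, while $|h|$ is bounded below,

$$d(K(s_1),K(s_2))\le C|s_1-s_2|, \tag{9}$$

with $C$ independent of the path.

### B. Limits of Controlled Motions

We begin with the standard occupation-measure argument; compare [11].

**Lemma 2.** Let $\Omega_j\to\infty$. Consider solutions of (2) on intervals of duration $T_j$, with $\Omega_jT_j\to\infty$, whose distance to a compact $\Phi$-invariant subset $N$ of a leaf tends uniformly to zero. Along a subsequence, the time averages of $V$ converge to a point of $\mathcal A(\mu)$ for some invariant probability measure $\mu$ on $N$. If the input is a fixed feedback $u(y)$, continuous near $N$, the limit is $\int V(y,u(y))\,d\mu$.

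*Proof.* Take a weak limit of the normalized occupation measures of $(y,u)$, and let $\mu$ be its $y$-marginal. For every smooth function $\phi$, equation (2) shows that the time average of $X\phi$ is $O(1/(\Omega_jT_j))+O(\Omega_j^{-2})$. Thus $\int X\phi\,d\mu=0$, so $\mu$ is invariant. Disintegrating over $y$ places the limiting average in $\int\operatorname{conv}V(y,U)\,d\mu=\mathcal A(\mu)$. The last assertion follows from weak convergence. $\square$

**Lemma 3.** Let $\Omega_j\to\infty$, and consider solutions whose initial leaves converge to a leaf. Along a subsequence, $h$ and $q$ converge locally uniformly in slow time. Before the first zero of the limiting $h$, the leaves also converge locally uniformly, and the limit is a reduced path.

If $K(s)$ is a nonresonant torus and the input is a fixed feedback continuous near it, then $w'(s)=\int V(y,u(y))\,d\mu_{K(s)}$ whenever this derivative exists.

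*Proof.* On bounded slow-time intervals, $h$ and $q$ are uniformly Lipschitz, and so is $\kappa$ while $|h|$ is bounded below. A connected subset of $\mathcal G$ on which $\kappa$ varies little has small diameter, so the polhodes are equicontinuous. The Arzelà–Ascoli theorem gives the convergence.

Fix a time $s$ at which the limit $w$ is differentiable. By (8), we may assume that $\kappa'(s)=0$ if $K=K(s)$ is resonant. Choose $\delta_j\to0$ so slowly that $T_j=\delta_j\Omega_j\to\infty$ and $\sup|w_j-w|=o(\delta_j)$ near $s$. The average of $V$ over $I_j=[s\Omega_j,s\Omega_j+T_j]$ then tends to $w'(s)$. Unless $K$ is resonant, Lemma 2 gives all the assertions.

Suppose that $K$ is resonant. On $I_j$ we have $\kappa-\kappa(s)=o(\delta_j)$, and hence $\sigma=o(T_j)$. Let $\psi^\circ$ be the primitive of $\sigma$ that equals $\psi$ at the start of $I_j$. By (4), $\psi^\circ-\psi=O(\delta_j)$.

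Let $P_j=O(1/\Omega_j)$ be the period of $\Omega_jX$ on $K$. Denote by $\bar\psi(t)$ and $\bar v(t)$ the averages of $\psi^\circ$ and $V$ over $[t,t+P_j]$. On this window, the solution stays within $o(1)$ of one complete free orbit of phase $\bar\psi(t)$. Hence the point $\hat v(t)$ of $\mathcal A(\mu_{\bar\psi(t)})$ nearest to $\bar v(t)$ satisfies, uniformly in $t$,

$$\hat v-\bar v=o(1),\qquad \ddot{\bar\psi}=k\hat v_\kappa+\epsilon(t),\qquad\epsilon=o(1).$$

Every acceleration in a fixed interval $[-c,c]$ is available in (6). We can therefore choose $\eta_j\to0$ and $v^\circ(t)\in\mathcal A(\mu_{\bar\psi(t)})$ with $\eta_jkv^\circ_\kappa=\epsilon$. By convexity,

$$\tilde v=\frac{\hat v+\eta_jv^\circ}{1+\eta_j}\in\mathcal A(\mu_{\bar\psi}),\qquad k\tilde v_\kappa=\frac{\ddot{\bar\psi}}{1+\eta_j}.$$

After time is slowed by the factor $\sqrt{1+\eta_j}$, the pair $(\bar\psi,\tilde v)$ solves (6) exactly. Its end velocities are $o(T_j)$, so it can be completed to a loop by adding time $o(T_j)$. The means of these loops tend to $w'(s)$. Thus $w'(s)\in\mathcal V(K)$. $\square$

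### C. Steering and Holding

We say that a family of states, indexed by $\Omega$, is *settled on* $K=(h,\xi)$ if its polhode is exactly $\xi$ and its momentum $Rm$ tends to $h$. In this subsection, $|h|$ ranges over a fixed compact interval in $(0,\infty)$.

**Lemma 4.**

(a) Near a resonant torus, from any state with $|\sigma|\le1$, one can reach $\sigma=0$ and any prescribed phase, up to a phase error $O(1/\Omega)$, in a time $T_1$ independent of $\Omega$.

(b) From any state on a separatrix, one can reach either intermediate-axis spin exactly, or enter any edge of $\mathcal G$, in time $O(\log\Omega/\Omega)$.

(c) From states whose leaves tend to $K_1$, one can reach states settled on $K_2$ in slow time at most $Cd(K_1,K_2)+o(1)$.

*Proof.* (a) In (4), assign $\dot\sigma$ and steer $(\psi,\sigma)$ as a double integrator on the circle.

(b) For small $c$, the torque dominates the drift of (5) in the square $|p_\pm|\le c\Omega^{-2}$. Near either spin, we can thus move $(p_+,p_-)$ along any segment in this square in time $1/\Omega$. In particular, we can reach the origin, any quadrant, or the end of the unstable axis. A state on the separatrix outside the square, or at the end of the unstable axis, coasts into the square at the next spin. This takes time $O(\log\Omega/\Omega)$, because both spins are hyperbolic saddles on the momentum sphere. Combining these moves proves (b).

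(c) First use $h'=R\tau$ to move $h$ to $h_2$, keeping $|h|$ bounded below, in slow time at most $C|h_1-h_2|+o(1)$. By Lemma 3 and (9), the polhode moves by at most $C|h_1-h_2|+o(1)$.

Next, follow the shortest route in $\mathcal G$ to $\xi_2$ with the feedback

$$\tau=\pm\tau_0\nabla\kappa/|\nabla\kappa|.$$

Leave an endpoint with a brief transverse torque, and pass through the center using (b). By (3), each edge is traversed in bounded slow time, of which only $O(\sqrt\epsilon)$ is spent with $\kappa$ within $\epsilon$ of a critical value. Also by (3), every limit path has $\kappa'\ne0$ almost everywhere. By (8) and Lemma 3, it satisfies

$$|\kappa'|=\tau_0\varpi/|h|,\qquad h'=\int R\tau\,d\mu_K=0.$$

The integral vanishes because $\mu_K$ is invariant under rotations about $h$, the torque depends only on $m$, and $R\tau\perp h$. Thus every limit path traverses $\mathcal G$ at speed $\tau_0/|h_2|$ with constant $h$. This proves (c). $\square$

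**Lemma 5.** Let $v\in\mathcal V(K)$ and $\eta>0$. For every sufficiently small $\delta>0$, and from any states settled on $K$, there are inputs of slow duration $\delta+o(1)$ whose increment $\Delta w$ satisfies

$$|\Delta w-\delta v|\le\eta\delta+o(1).$$

If the polhode of $K$ is a node, the final polhode tends to that node.

*Proof.* *Nonresonant tori and stable spins.* Apply a Lipschitz feedback whose average under $\mu_K$ is within $\eta/2$ of $v$. If the estimate failed along a sequence $\delta\to0$, a diagonal choice of $\Omega$ would contradict Lemma 2.

For a stable spin, we must also show that the polhode stays at the endpoint $\xi_0=\{e_0\}$. Consider a nonresonant torus $\tilde K=(h,\xi)$ with $r=d_{\mathcal G}(\xi,\xi_0)$ small. On it, $m/|m|=e_0+O(r)$. Let $D$ and $Q$ be the half-turns about $e_0$ and $h$, respectively. The map

$$(R,m)\mapsto(QRD,Dm)$$

preserves $\tilde K$ and commutes with the free flow, so it preserves $\mu_{\tilde K}$. It moves each point by $O(r)$. Since $\nabla\kappa\perp m$, it changes $\nabla\kappa$ into $D\nabla\kappa=-\nabla\kappa+O(r|\nabla\kappa|)$. Pairing each point with its image gives

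$$\Big|\int\nabla\kappa^T\tau(y)\,d\mu_{\tilde K}\Big|\le Cr\varpi.$$

By (8) and Lemma 3, every limit path has $|r'|\le Cr$ almost everywhere. Since $r(0)=0$, it has $r\equiv0$.

*Separatrices.* Write $v$ as a convex combination of points of $\mathcal A(\mu_+)$ and $\mathcal A(\mu_-)$, and divide the duration in the same proportion. By Lemma 4, transfers to either spin take slow time $o(1)$. By Lemma 2, it suffices to apply a given Lipschitz feedback while keeping $p_\pm=O(\Omega^{-2})$ near one spin. We treat $m_2>0$; for the other spin, exchange $p_+$ and $p_-$.

We use a shooting argument of Ważewski type. By (5), there is a constant $L$ such that, near this spin and for every admissible torque, $|p_+|$ increases strictly when $|p_+|\ge L\Omega^{-2}$, and $|p_-|$ decreases when $|p_-|\ge L\Omega^{-2}$.

Starting at the spin, apply a constant torque with $\tau_+=x\in[-c,c]$ and $\tau_-=0$ for time $L_1/\Omega$. Choose $L_1$ so large that $x=\pm c$ produces $\pm p_+>L\Omega^{-2}$. Then switch on the feedback. Classify $x$ by the side on which $p_+$ is first found outside $[-L\Omega^{-2},L\Omega^{-2}]$ during the feedback stage. The two classes are disjoint and nonempty, and they are open because exits are transversal. Some $x$ therefore belongs to neither class. For this $x$, both $p_\pm$ remain $O(\Omega^{-2})$.

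*Resonant tori.* Choose a loop $(\psi_*,v_*)$ whose mean is within $\eta/4$ of $v$. By repeating it, make its duration $T$ so large that adding a stage of length $T_1$ changes any time average of $V$ by less than $\eta/4$.

Consider inputs $u(t,\chi)$ that are piecewise constant in $t$ and Lipschitz in $\chi$. Let $\bar V(t,\psi)$ be the average of $V(y,u(t,\chi))$ under $\mu_\psi$. Its Lipschitz constant in $\psi$ is bounded independently of $u$. Selecting from a countable dense family of Lipschitz functions of $\chi$, we can make $\bar V(t,\psi_*(t))$ arbitrarily close to $v_*(t)$ in $L^1[0,T]$.

Now repeat the following cycle. Use Lemma 4(a) to reach $\sigma=0$ and $\psi=O(1/\Omega)$, and then apply $u(t,\chi)$ for time $T$. In the second stage, $\sigma$ is bounded and the state is within $O(\delta)+o(1)$ of $K$. Summing over the periods of $\chi$ gives

$$\int_0^tV\,dr=\int_0^t\bar V(r,\psi(r))\,dr+O(\delta)+o(1),\qquad0\le t\le T.$$

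By (4), $\sigma(t)$ equals $k$ times the $\kappa$-component of this integral, up to an error of the same form. Choose first $u$ accurate, then $\delta$ small, and then $\Omega$ large. Gronwall's inequality makes $(\psi,\sigma)$ as close to $(\psi_*,\dot\psi_*)$ as we wish. The stage thus ends with $|\sigma|\le1$, and its average of $V$ is within $\eta/4$ of the mean of the loop. These estimates are uniform over the cycles, and the last, incomplete cycle contributes $o(1)$ to $\Delta w$. $\square$

### D. Exactness of the Model

**Theorem 1.** Assume (A1) and (A2), and let $y_0$ lie on the leaf $K_0$. A path $(K(s),q(s))$, $0\le s\le S$, that starts at $(K_0,0)$ and has $h\ne0$ throughout is a reduced path if and only if it is the uniform limit of the leaves and outputs of solutions of (2) from $y_0$ along some sequence $\Omega_j\to\infty$.

In that case, approximating solutions exist for all $\Omega\to\infty$. They can be chosen to end, at slow time $S+o(1)$, settled on $K(S)$.

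*Proof.* Lemma 3 shows that every limit is a reduced path. Conversely, fix a reduced path and $\eta>0$.

For almost every $s$, there are arbitrarily small $\delta<\eta$ with the following property. Starting from states settled on $K(s)$, the system can reproduce, in slow time $\delta+o(1)$, both the leaf $K(s+\delta)$ and the increment $q(s+\delta)-q(s)$ with errors at most $\eta\delta+o(1)$.

Inside an edge, this follows from Lemma 5 with $v=w'(s)$ and a smaller tolerance, since $d_{\mathcal G}$ is locally equivalent to the difference in $\kappa$. At a node, choose in addition $\delta$ with $\xi(s+\delta)=\xi(s)$. This is possible except at the right-isolated points of the set of times spent at that node, and those points are countable.

By the Vitali covering theorem, finitely many disjoint intervals $[s_i,s_i+\delta_i]$ of this kind cover $[0,S]$ except for a set of measure at most $\eta$. Use the corresponding input on each interval. Before each interval, use Lemma 4(c) to settle on $K(s_i)$, and after the last one, use it to settle on $K(S)$. By (9), all these transfers together take slow time at most

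$$C\Big(\eta\sum_i\delta_i+\eta\Big)+o(1)\le C\eta+o(1).$$

Since $V$ is bounded, the accumulated errors in $q$ and in the clock are at most $C\eta+o(1)$. Every stage has slow duration at most $C\eta+o(1)$, so Lemma 3 and (9) give the same bound for the leaves at intermediate times. The constant $C$ does not depend on $\eta$. Letting $\eta\to0$ sufficiently slowly as $\Omega\to\infty$ completes the proof. $\square$

A first consequence concerns time and effort, the two kinds of cost compared in [1].

**Corollary 1.** Let $\rho\ge0$ and $G=1+\rho|\tau|^2$. The infimum of $\Omega^{-1}\int_0^TG\,dt$, over all inputs and times $T$ that bring the body to $R=R_{\rm d}$, $M=0$, converges as $\Omega\to\infty$. The limit is the infimum of $q(S^-)$ over reduced paths on finite intervals $[0,S)$ that start at $(K_0,0)$ and have $h(S^-)=0$.

*Proof.* The direct recovery has cost $O(\Omega)$, so nearly optimal inputs have bounded slow duration. Lemma 3, applied up to the first zero of $h$, gives the lower bound. For the upper bound, use Theorem 1 to follow a reduced path until $S-\eta$. Then $|h|=O(\eta)+o(1)$, so braking and righting add $O(\eta)+o(1)$ to the scaled cost. Let $\eta\to0$. $\square$

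## IV. The Least Height Loss

### A. Thresholds and Height Laws

Define the *mean lift* of a state and the *best lift* of a leaf by

$$\ell(y)=\lim_{T\to\infty}\frac1T\int_0^T\gamma(\Phi_ty)^+\,dt,\qquad\ell^*(K)=\max_{y\in K}\ell(y).$$

By Section II-B, the limit always exists, and $\ell^*(K)$ is the maximum of $\int\gamma^+d\mu$ over invariant probability measures on $K$. Weak limits of invariant measures are invariant, so $\ell^*$ is upper semicontinuous.

From now on, take $G=f\gamma-g$. Then $q=\dot z/\Omega$, and $Z(s)=\int_0^sq$ equals $z/\Omega^2$. Since $f\gamma\le F\gamma^+$, every reduced path satisfies

$$q'\le F\ell^*(K(s))-g\quad\text{almost everywhere}. \tag{10}$$

A *reduced flight* is a reduced path from $(K_0,0)$ that is defined either for all $s\ge0$ or until $h$ reaches zero. In the latter case, we continue it with $q'=F-g$. Set

$$c_1=\sup_{t\ge0}\int_0^t(t-r)\big(g-F\gamma(\Phi_ry_0)^+\big)\,dr,\qquad c_2=\inf_{\text{reduced flights}}\ \sup_{s\ge0}\,(-Z(s)).$$

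**Theorem 2.** Assume (A1) and (A2). Let $y_0=(R_0,m_0)$ be any state with $|m_0|=1$, and let $K_0$ be its leaf.

(i) If $g<F\ell(y_0)$, then $c_1<\infty$, $H(\Omega)\le c_1\Omega^{-2}$ for every $\Omega>0$, and $\Omega^2H(\Omega)\to c_1$.

(ii) If $F\ell(y_0)<g<F\ell^*(K_0)$, then $K_0$ is a resonant torus or a separatrix. In the first case, $H(\Omega)\asymp1$. In the second, $H(\Omega)\asymp(\log\Omega/\Omega)^2$.

(iii) If $F\ell^*(K_0)<g$, then $0<c_2<\infty$ and $H(\Omega)/\Omega^2\to c_2$.

*Proof.* We repeatedly use the input

$$\tau=0,\qquad f=F\ \text{ if }\gamma>0,\qquad f=0\ \text{ otherwise}. \tag{11}$$

*Part (i).* Under (11), the height loss is exactly $c_1\Omega^{-2}$. It is finite, and $\dot z\to\infty$, because the mean acceleration is positive. Once $\dot z$ is large enough, the direct recovery finishes without further loss.

Conversely, fix $t$. On $[0,t/\Omega]$, every solution of (2) stays within $O(\Omega^{-2})$ of the free one, and $\ddot z\le F\gamma^+-g$. Extending recoveries by hovering and integrating twice, we find that $\liminf\Omega^2H$ is at least the integral in the definition of $c_1$. Taking the supremum over $t$ proves (i).

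*A climbing estimate.* Let states be settled on a leaf $K$, and suppose that $0<a<F\ell^*(K)-g$. If $K$ is resonant, move to its best phase using Lemma 4(a). If $K$ is a separatrix, move to its better spin using Lemma 4(b). Then apply (11) from the resulting time $t_0$.

Up to a fixed rotation of size $o(1)$ and a rescaling of time, the ensuing motion is a free motion on $K$ with mean lift $\ell^*(K)-o(1)$. It is either periodic or lies on a nonresonant torus, where time averages converge uniformly. Thus, for large $\Omega$,

$$\dot z(t_0+t)\ge\dot z(t_0)+at-C/\Omega\qquad(t\ge0).$$

As in part (i), the recovery can be completed. The height lost after $t_0$ is at most

$$\frac{(|\dot z(t_0)|+C/\Omega)^2}{2a}. \tag{12}$$

*Part (ii).* On leaves of the other kinds, $\ell$ is constant, which proves the first assertion. The preparatory move above takes time $O(1)$ on a resonant torus and $O(\log\Omega/\Omega)$ on a separatrix. Since $\ddot z$ is bounded, (12) gives both upper bounds.

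On a resonant torus, (4) gives $|\psi(t)-\psi(0)|\le Ct^2+o(1)$ on bounded intervals, for every input. The mean lift is continuous in the phase. Hence there is a fixed $t_1>0$ such that $F\ell\le g-c$ at all phases reachable by time $t_1$. Summing over periods gives $\dot z(t)\le-ct+o(1)$ on $[0,t_1]$. Thus $H\ge ct_1^2/2-o(1)$.

On a separatrix, Gronwall's inequality gives a constant $L$ such that

$$|y(t)-\Phi_{\Omega t}y_0|\le C\Omega^{-2}e^{L\Omega t}\le C/\Omega\qquad\text{for }t\le t_1:=\frac{\log\Omega}{L\Omega},$$

for every input. Since $\Omega t_1\to\infty$, we obtain $-z(t_1)\ge(g-F\ell(y_0)-o(1))\,t_1^2/2$. This proves (ii).

*Part (iii), lower bound.* Take nearly optimal recoveries along a sequence that realizes $\liminf H/\Omega^2$, extend them by hovering, and apply Lemma 3. The limit is a reduced path until $h$ first vanishes. After that time, $q'\le F-g$, and replacing this inequality by an equality only raises $Z$. Hence

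$$c_2\le\liminf H/\Omega^2<\infty.$$

By (9), (10), and the upper semicontinuity of $\ell^*$, there are $s_0,c>0$ such that every reduced flight has $q'\le-c$ on $[0,s_0]$. Therefore $c_2>0$, and $q(s_0)<0$ on every reduced flight.

*Part (iii), upper bound.* Fix $\eta>0$ and a reduced flight with $B:=\sup(-Z)<\infty$.

Suppose first that $h$ reaches zero at time $S$. By Theorem 1, we can follow the flight until $S-\eta$ and then use the direct recovery. Braking and righting take slow time $O(\eta)+o(1)$, after which the acceleration $F-g$ is available. The scaled height loss is at most $B+O(\eta)+o(1)$.

Suppose instead that $h$ never vanishes, and put $a(s)=F\ell^*(K(s))-g$. We claim that

$$q(S)^2<\eta\,a(S)\quad\text{for some }S\ge s_0. \tag{13}$$

Otherwise, (10) gives $q'\le q^2/\eta$ almost everywhere on $[s_0,\infty)$. Since $q(s_0)<0$, scalar comparison yields

$$q(s)\le-\Big(\frac1{|q(s_0)|}+\frac{s-s_0}{\eta}\Big)^{-1}.$$

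The integral of the right-hand side diverges to $-\infty$, which contradicts $B<\infty$.

By Theorem 1, we can follow the flight until the time $S$ in (13) and settle on $K(S)$. By (13), $a(S)>0$, so (12) applies with $a=a(S)/2$. The further scaled loss is at most $q(S)^2/a(S)+o(1)\le\eta+o(1)$.

In both cases, letting $\eta\to0$ gives $\limsup H/\Omega^2\le B$. Taking the infimum over reduced flights proves (iii). $\square$

### B. Discussion

*Axisymmetric vehicles.* Suppose that $b$ is the symmetry axis of $J$. Let $\vartheta$ be the angle between $m_0$ and $b$, and let $\beta$ be the angle between $h$ and $i_3$. The thrust axis precesses uniformly about $h$, so $\gamma=A_0+A_1\cos\phi$, where $\phi$ is the precession angle, $A_0=\cos\vartheta\cos\beta$, and $A_1=\sin\vartheta\sin\beta$. The two thresholds coincide, and

$$\ell=\ell^*=\begin{cases}A_0^+,&|A_0|\ge A_1,\\[2pt] \dfrac1\pi\Big(A_0\arccos(-A_0/A_1)+\sqrt{A_1^2-A_0^2}\Big),&|A_0|<A_1.\end{cases}$$

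For an end-over-end tumble about a horizontal axis, $\ell=1/\pi$. The least loss is then $O(\Omega^{-2})$ if $F>\pi g$, and of order $\Omega^2$ if $F<\pi g$.

Also, $\ell=0$ exactly when $|\vartheta-\beta|\ge\pi/2$. If $R_0$ and $m_0$ are independent and uniformly distributed, this event has probability

$$\frac12\int_0^{\pi/2}\sin\vartheta\,(1-\sin\vartheta)\,d\vartheta=\frac{4-\pi}{8}\approx0.107.$$

These tumbles cost a height of order $\Omega^2$ at every finite thrust-to-weight ratio.

*The separatrix law.* The same formula gives the lifts of the two intermediate-axis spins, with opposite signs of $A_0$. These lifts differ by $|A_0|$. The logarithmic law therefore occurs, for suitable $y_0$ and $F/g$, whenever $b$ is not perpendicular to the intermediate axis.

*The resonant law.* For triaxial bodies, every resonance affects the lift.

**Proposition 1.** Let $J$ be triaxial, let $b$ be any thrust axis, and let $\xi$ be any resonant polhode. For a nonempty open set of directions of $h$, the mean lift is not constant on the leaf $(h,\xi)$.

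*Proof.* Fix a periodic free motion with polhode $\xi$ and unit momentum $h$. Let $\lambda$ be the distribution of $R(t)b$ over one period, and put

$$\Lambda(n)=\int(n^Tx)^+\,d\lambda(x),\qquad|n|=1.$$

Rotating the whole motion so that $n$ becomes $i_3$ produces an orbit with mean lift $\Lambda(n)$. The other orbits on its leaf have the lifts taken by $\Lambda$ on the circle through $n$ about $h$. By continuity, it suffices to show that $\Lambda$ is not invariant under rotations about $h$.

Suppose that it is. Then so is $\Lambda(n)+\Lambda(-n)=\int|n^Tx|\,d\lambda(x)$. This cosine transform determines the even part of a finite measure on the sphere [17, §3.5]. Hence the even part of $\lambda$ is invariant under rotations about $h$. Its support is the union of a smooth closed curve and its antipode, so it has zero area. It follows that $h^TR(t)b=m(t)^Tb$ is constant, since otherwise the support would contain a band.

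Label the axes so that the polhode encircles axis 3. It is invariant under $m_1\mapsto-m_1$ and under $m_2\mapsto-m_2$. Thus $b_1=b_2=0$, and $m_3$ is constant. Then both $m_1^2+m_2^2$ and $a_1m_1^2+a_2m_2^2$ are constant along the polhode. This is impossible because $a_1\ne a_2$. $\square$

Let $K$ be such a leaf with $|h|=1$, and let $\bar\ell(K)<\ell^*(K)$ be the mean of $\gamma^+$ over the whole torus. Choose the thrust-to-weight ratio so that $F\bar\ell(K)<g<F\ell^*(K)$. For every initial leaf $K_0$ near $K$, resonant or not, Lemma 4(c) and (12) give

$$\limsup_{\Omega\to\infty}H/\Omega^2\le C\,d(K_0,K)^2.$$

The classically averaged model uses the uniform measure on every torus. Since $\bar\ell$ is continuous, that model has $q'\le-c$ throughout a neighborhood of $K$. It therefore predicts a coefficient of $\Omega^2$ that is bounded away from zero near $K$. On small open sets of initial tumbles, it overestimates the least height by an arbitrarily large factor.

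## V. Conclusion

For the model (1) under (A1) and (A2), we determined the order of the least height loss for every fast tumble, except at the two threshold values of the thrust-to-weight ratio. In the two outer regimes, we also identified the leading constant, explicitly in one and variationally in the other. The underlying reduced model is exact and includes motions that dwell on resonances. The results concern what admissible inputs can achieve with exact state information. They do not account for drag, motor lag, or rotor momentum, and we have not shown that the steering maneuvers are robust to noise. Within this model, they give lower bounds that every recovery controller must obey, including any that is built on the laws of [1].

## References

[1] F. M. F. R. Gonçalves, R. M. Bena, and N. O. Pérez-Arancibia, "A class of axis–angle attitude control laws for rotational systems," *IEEE Control Syst. Lett.*, 2026; arXiv:2512.19846.

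[2] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "Quaternion-based hybrid control for robust global attitude tracking," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[3] M. Faessler, F. Fontana, C. Forster, and D. Scaramuzza, "Automatic re-initialization and failure recovery for aggressive flight with a monocular vision-based quadrotor," in *Proc. IEEE Int. Conf. Robot. Autom.*, 2015.

[4] A. Zhao *et al.*, "Agile fall recovery for quadrotors with bidirectional thrust via reinforcement learning," arXiv:2606.16513, 2026.

[5] M. Schuck *et al.*, "Crazyflow: An accurate, GPU-accelerated, differentiable drone simulator in JAX," arXiv:2606.01478, 2026.

[6] M. W. Mueller and R. D'Andrea, "Relaxed hover solutions for multicopters: Application to algorithmic redundancy and novel vehicles," *Int. J. Robot. Res.*, vol. 35, 2016.

[7] M. Athans, P. L. Falb, and R. T. Lacoss, "Time-, fuel-, and energy-optimal control of nonlinear norm-invariant systems," *IEEE Trans. Autom. Control*, vol. 8, pp. 196–202, 1963.

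[8] L. D. Akulenko, *Problems and Methods of Optimal Control*. Kluwer, 1994.

[9] A. Bombrun and J.-B. Pomet, "The averaged control system of fast-oscillating control systems," *SIAM J. Control Optim.*, vol. 51, 2013.

[10] V. Gaitsgory, "Suboptimization of singularly perturbed control systems," *SIAM J. Control Optim.*, vol. 30, 1992.

[11] Z. Artstein, "Invariant measures of differential inclusions applied to singular perturbations," *J. Differential Equations*, vol. 152, 1999.

[12] A. I. Neishtadt, "Averaging, passage through resonances, and capture into resonance in two-frequency systems," *Russian Math. Surveys*, vol. 69, 2014.

[13] D. Vainchtein and I. Mezić, "Capture into resonance: A method for efficient control," *Phys. Rev. Lett.*, vol. 93, 084301, 2004.

[14] R. Montgomery, "How much does the rigid body rotate? A Berry's phase from the 18th century," *Amer. J. Phys.*, vol. 59, 1991.

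[15] L. D. Landau and E. M. Lifshitz, *Mechanics*, 3rd ed. Pergamon, 1976.

[16] R. J. Aumann, "Integrals of set-valued functions," *J. Math. Anal. Appl.*, vol. 12, 1965.

[17] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press, 2014.
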